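# The Price of Stability Depends on Depth: One Hidden Layer Needs Overparameterization, Two Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Von Berg et al. (2026) proved that a finite hypothesis class fitting $n$ noisy labels in dimension $d$ with class stability $S$ has log-cardinality at least of order $nk$, where $k=dS^2$. We determine how far this law extends to ReLU networks with arbitrary real weights. With one hidden layer it holds, and is sharp, up to a logarithm. This requires either inverse-polynomial training margins or, for spherical data, width $O(n/\sqrt d)$. With two hidden layers it fails: $O(n)$ bounded weights give constant stability. With $L\ge2$ hidden layers, the optimal number of parameters is $nk/(k+L)+\sqrt{nk}$ up to a logarithm. At every fixed depth $L\ge4$, the best attainable stability jumps from $O(\sqrt{\log n/d})$ to a constant at $(\tfrac12+o(1))n$ parameters.

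## 1 Introduction

The law of robustness of Bubeck & Sellke (2021) explains overparameterization by showing that Lipschitz interpolation of noisy data needs about $nd$ parameters. Von Berg et al. (2026) carry the law over to classification. They measure robustness by *class stability*, the expected distance to the decision boundary, and show that stability $S$ forces $\log|\mathcal F|\gtrsim ndS^2$.

To read this as a bound on the number $p$ of parameters, one must identify $p$ with $\log|\mathcal F|$. For real parameters, their Theorem 13 and Corollary 15 instead use *normalized co-stability*, a smaller quantity that depends on the score function. Their Example 9 shows that the covering proof breaks down for class stability. It does not settle whether the law itself does.

We answer this question for ReLU networks. Consider $n\ge d$ random labels on the sphere, and put $k=dS^2$. Up to a factor $\log n$, the least number of parameters that allows interpolation with stability $S$ is as follows.

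| Hidden layers | $L=1$ | $2\le L\le k$ | $k\le L\le\sqrt{nk}$ | $L\ge\sqrt{nk}$ |
|---|---|---|---|---|
| Parameters | $nk$ | $n$ | $nk/L$ | $\sqrt{nk}$ |

Here training points must lie at distance at least $n^{-4}$ from the decision boundary. All constructions behind the table meet this condition, and only the lower bound for $L=1$ uses it.

**Paper Roadmap.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 treats one hidden layer, and Section 5 treats all larger depths. Section 6 lists what remains open. Complete proofs are in the appendices.

**Contributions.**

1) We prove the class-stability law for one hidden layer, with no bound on the size or precision of the weights (Theorem 4).

2) We construct networks with two hidden layers, $O(n)$ parameters and constant stability (Theorem 8). Thus class stability cannot replace normalized co-stability in the results of von Berg et al. for infinite classes.

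3) We prove bounds at every depth that match up to $\log n$, and up to constants when $2\le L\le(nk)^{1/3}$ (Corollary 11). We also locate the sharp threshold $p=n/2$ (Corollary 12).

## 2 Related Work

**Laws of robustness.** Bubeck, Li & Nagaraj (2021) conjectured a Lipschitz law for one hidden layer with arbitrary weights. Shmalo (2026) proved it, up to a logarithm, for piecewise linear activations and spherical or Gaussian data. This is the closest result to Theorem 4. His proof bounds the coefficient of each kink by the Lipschitz constant of the score. Class stability gives no such control, so we need a different argument. Bubeck & Sellke (2021, Appendix A) show that their weight bound cannot be dropped for three layers. Our counterexample needs no large weights. Wu et al. (2023) and Peter (2026) vary the distributional assumption, again for Lipschitz scores.

**Memorization.** Passing hyperplanes through groups of points goes back to Baum (1988). Rajput et al. (2021) do this after a binary encoding. Vardi et al. (2022) use bit extraction to memorize with $\tilde O(n/L)$ parameters at depth $\tilde O(L)$, for $L\le\sqrt n$. We borrow both devices, but must control the classifier on the entire domain. Gao et al. (2019) and Kim et al. (2025) study a different requirement, namely a prescribed robust radius around the points of a worst-case training set.

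**Growth functions.** For $N$ inputs, the argument of Bartlett et al. (2019) bounds the log growth function of a ReLU network by $O(pL\log(pN))$. We need exponentially large $N$, and therefore remove the factor $L$ in front of $\log N$. Our proof combines their layerwise count with the general-position method of Warren (1968), Goldberg & Jerrum (1995) and Karpinski & Macintyre (1997).

## 3 Preliminaries and Notation

Let $d\ge3$ and $n\ge2$. Classifiers are defined on the closed ball $\mathcal X\subset\mathbb R^d$ of radius $2$. The samples $(x_i,y_i)$ are i.i.d., with $x_i\sim\mu$ and $y_i\in\{\pm1\}$. We write $B^r=\{x:\operatorname{dist}(x,B)\le r\}$. The letters $K$ and $\kappa$ denote large and small absolute constants, which may change between occurrences. A subscript $\gamma$ indicates dependence on $\gamma$.

**Definition 1 (Margin and Class Stability).** Following Liu & Hansen (2024) and von Berg et al. (2026), set
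$$h_f(x)=\inf\{\|x-z\|:z\in\mathcal X,\ f(z)\ne f(x)\},\qquad S(f)=\mathbb E_\mu h_f .$$
Let $\hat R_\tau(f)$ be the fraction of samples with $f(x_i)\neq y_i$ or $h_f(x_i)<\tau$. Thus $\hat R_0$ is the empirical 0–1 risk.

**Definition 2 (Architecture).** An architecture is a fixed layered graph with $L\ge1$ hidden layers of units $\sigma(u)=\max(u,0)$ and one affine output $g$. Consecutive layers need not be fully connected. Its $p$ parameters, one weight per edge and one bias per non-input node, are arbitrary reals. It defines the class $\mathcal F$ of classifiers $\operatorname{sgn}\circ g$, where $\operatorname{sgn}0=1$. We put $R^*=\inf_{f\in\mathcal F}\mathbb P(f(x)\ne y)$.

We use the following assumptions.

- **(A1)** The measure $\mu$ is supported in the unit ball and is $c$-isoperimetric with $c\ge1$. That is, $\mu(|\varphi-\mathbb E\varphi|\ge t)\le2e^{-dt^2/(2c)}$ for all bounded $1$-Lipschitz $\varphi$ and all $t\ge0$.
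- **(A2)** The measure $\mu$ is uniform on the unit sphere. This implies (A1) with an absolute $c$.
- **(A3)** The labels are uniform signs, independent of the inputs.

Fix $\varepsilon\in(0,1)$, and put
$$q=\lceil\varepsilon n/2\rceil,\qquad \beta=2\exp\!\big(-dS^2/(32c)\big).$$
Call a set $B$ *thin* if $\mu(B^{S/4})\le\beta$.

**Lemma 3 (Thin Class).** Assume (A1). With probability at least $1-2e^{-n\varepsilon^2/2}$, every $f$ with $\hat R_\tau(f)\le R^*-\varepsilon$ and $S(f)\ge S$ has a thin class $f^{-1}(1)$ or $f^{-1}(-1)$ containing at least $q$ samples of margin at least $\tau$.

*Proof.* Both constants belong to $\mathcal F$. By Hoeffding's inequality, each label therefore occurs at least $(R^*-\varepsilon/2)n$ times, with the stated probability. Hence each class of $f$ contains $q$ samples of margin at least $\tau$. Since $h_f$ is the sum of the distances to the two classes, one class $B$ has $\mathbb E\operatorname{dist}(x,B)\ge S/2$. Apply (A1) to $\operatorname{dist}(\cdot,B)$. ∎

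## 4 A Law of Robustness for One Hidden Layer

**Theorem 4 (Law of Robustness for Arbitrary Weights).** Fix an architecture with one hidden layer, $m$ hidden units and $p$ parameters. Each statement below holds for all $f\in\mathcal F$ with probability at least $1-3e^{-n\varepsilon^2/2}$.

1. Under (A1), for fixed $0<\tau\le1/d$,
$$\hat R_\tau(f)\le R^*-\varepsilon\ \Longrightarrow\ S(f)^2\le\frac{Kc}{d}\Big(\log n+\frac{p}{\varepsilon n}\log\frac{np}{\tau}\Big).$$
2. Under (A2), if $m\le\kappa\varepsilon n/\sqrt d$, no margin is needed:
$$\hat R_0(f)\le R^*-\varepsilon\ \Longrightarrow\ S(f)^2\le K\Big(\frac1d+\frac m{\varepsilon n}\Big)\log(nd).$$

*Proof sketch.* In part 1, a small random perturbation moves the samples to grid points away from all kinks. There the score is linear in at most $p$ bounded integer features. Two samples with the same feature sum cannot be separated, and there are few possible sums. In part 2, the samples may lie on kinks. We move them to flats of small codimension and replace the network by a surrogate with few real parameters. See Appendices B and C. ∎

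**Remark 5.** Suppose $g$ is $\Lambda$-Lipschitz on $\mathcal X$ and $g(x_i)=y_i$ for all $i$. Since $\mathbb E|g-\frac12|+\mathbb E|g+\frac12|\ge1$, one of $\operatorname{sgn}(g\pm\frac12)$ has stability and training margins at least $1/(2\Lambda)$. For random labels and $p\ge n$, part 1 thus recovers the Lipschitz law $\Lambda\gtrsim\sqrt{nd/(cp\log(npd))}$ under any isoperimetric distribution.

**Proposition 6 (Tightness).** Assume (A2), (A3) and $K\log n\le k\le d\le n$. With probability at least $1-K/n$, a network with one hidden layer of width $\lceil2nk/d\rceil$ interpolates, with stability and all training margins at least $\frac19\sqrt{k/d}$.

**Example 7 (Isoperimetry alone does not remove the margin).** Round a uniform point of the sphere towards zero onto the grid $d^{-1}\mathbb Z^d$. The resulting law satisfies (A1) with an absolute $c$. For large $d$ and $n\le e^{d/10}$, one hidden layer with $O(n\log d+d^2)$ parameters interpolates random labels with stability at least $1/8$, with high probability.

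Both statements are proved in Appendix D.

## 5 The Price of Stability for Deeper Networks

**Theorem 8 (Stable Interpolation).** Assume (A2) and $d\le n$. Fix any labels, of which at most $n_+\le n$ are positive. Let $\gamma\in(0,\frac12]$, and let $k$ be an integer with $K_\gamma\log n\le k\le d$. There are architectures of the following sizes that contain, with probability at least $1-K/n$, a classifier with
$$\hat R_{n^{-4}}(f)=0,\qquad S(f)\ge\kappa_\gamma\sqrt{k/d}.$$

1. Two hidden layers and $p\le Kn$.
2. Four hidden layers and $p\le n_+(k+13)/\lfloor(1-\gamma)k\rfloor+Kk$.
3. At most $KL_0$ hidden layers and $p\le K(n/t+2^\lambda L_0+k)$, where $t,\lambda\ge1$ are any integers and $L_0=t\lceil k/\lambda\rceil$.

*Proof sketch.* The first layer computes the signs of $k$ coordinates. One linear equation stores about $k$ sign patterns. Three ReLU units test this equation while suppressing inputs at which a sign is in transition. The positive class is then confined to a small fraction of the orthants. Part 3 stores patterns by bit extraction. See Appendix E. ∎

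**Remark 9.** Take $k=d$ in part 1. By homogeneity, all parameters can be scaled into $[-\frac1{2p},\frac1{2p}]$ without changing $f$. On this box, hypothesis (H3) of von Berg et al. holds with polynomial constants. Their Theorem 13 and Corollary 15 therefore become false with class stability in place of normalized co-stability. Making the network fully connected adds only $O(d^2)$ parameters. Their finite-class theorem is not contradicted: it shows that such networks need $\Omega(d)$ bits per weight.

With fewer parameters than samples, a law survives at every depth.

**Theorem 10 (Law of Robustness below $n$ Parameters).** Assume (A1), and fix an architecture with $L$ hidden layers and $p\le\varepsilon n/4$. With probability at least $1-3e^{-n\varepsilon^2/2}$, all $f\in\mathcal F$ satisfy
$$\hat R_0(f)\le R^*-\varepsilon\ \Longrightarrow\ S(f)^2\le\frac{Kc}{d}\Big(\log n+\frac{p\min\{L\log p,\,p\}}{\varepsilon n}\Big).$$

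*Proof sketch.* A thin class singles out $q$ samples, each among about $1/(n\beta)$ independent copies. The growth function has exponent only $p<q$. See Appendix F. ∎

Let $p^*(L,S)$ be the least size of an architecture with at most $L$ hidden layers that contains, with probability at least $\frac12$, some $f$ with $\hat R_{n^{-4}}(f)=0$ and $S(f)\ge S$.

**Corollary 11 (Price of Stability at Every Depth).** Assume (A2), (A3), $d\le n$, $S\le\kappa$ and $k:=dS^2\ge K\log n$. Up to absolute constants,
$$\frac{nk}{\log n}\lesssim p^*(1,S)\lesssim nk,$$
and, for $L\ge2$,
$$\frac{nk}{k+L\log n}+\sqrt{nk}\ \lesssim\ p^*(L,S)\ \lesssim\ \frac{nk}{k+L}+\sqrt{nk}.$$
The last lower bound is attained up to a constant if $2\le L\le(nk)^{1/3}$ or $L\ge\sqrt{nk}$.

The second hidden layer thus saves a factor of about $k$. Further layers save only a constant factor until $L\approx k/\log n$, although they do make plain interpolation cheaper.

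**Corollary 12 (Sharp Threshold).** Assume (A2) and (A3). Fix $L\ge4$ and $\gamma\in(0,\frac12)$, and let $n\to\infty$ with $\log n=o(d)$ and $d=o(n)$. Among architectures with at most $L$ hidden layers, the following hold with probability tending to one.

1. In any fixed architecture with $p\le(\frac12-\gamma)n$, every interpolant has $S(f)\le K_\gamma\sqrt{L\log n/d}$.
2. Some architecture with $p\le(\frac12+\gamma)n$ contains an interpolant with $S(f)\ge\kappa_\gamma$.

## 6 Discussion and Future Work

Class stability always costs about $ndS^2$ bits. With one hidden layer and inverse-polynomial training margins, a real weight contributes only logarithmically many of them. With two hidden layers, it can contribute $dS^2$.

**Theoretical directions.** For spherical data, we do not know whether the margin in Theorem 4 can be removed at widths above $n/\sqrt d$. Without a margin, and for polynomial $n$, we show only that the width needed for constant stability lies between $n/\sqrt d$ and $n$. The logarithmic gaps in Corollary 11 also remain open.

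**Empirical directions.** Our deeper constructions use exact cancellations, and we do not claim that training finds them. They do show that at these depths, growth of stability with width far beyond $p\approx n+d^2$ cannot be explained by counting real parameters alone.

## References

- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
- E. Baum. On the capabilities of multilayer perceptrons. *J. Complexity*, 1988.
- J. von Berg, A. Fono, M. Datres, S. Maskey, G. Kutyniok. The price of robustness: Stable classifiers need overparameterization. *ICLR*, 2026. arXiv:2603.02806.
- S. Bubeck, Y. Li, D. Nagaraj. A law of robustness for two-layers neural networks. *COLT*, 2021.
- S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. *NeurIPS*, 2021.
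- C. K. Chow. On the characterization of threshold functions. *SWCT*, 1961.
- R. Gao, T. Cai, H. Li, L. Wang, C.-J. Hsieh, J. Lee. Convergence of adversarial training in overparametrized neural networks. *NeurIPS*, 2019.
- P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- M. Karpinski, A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *JCSS*, 1997.
- Y. Kim, C. Moon, C. Yun. The cost of robustness: Tighter bounds on parameter complexity for robust memorization in ReLU nets. *NeurIPS*, 2025.
- J. Komlós, J. Pach, G. Woeginger. Almost tight bounds for ε-nets. *Discrete Comput. Geom.*, 1992.
- Z. Liu, A. Hansen. Do stable neural networks exist for classification problems? arXiv:2401.07874, 2024.
- A. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory A*, 1988.
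- T. Peter. A law of robustness for log-concave covariates. arXiv:2611.03653, 2026.
- R. Pollack, M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 1993.
- S. Rajput, K. Sreenivasan, D. Papailiopoulos, A. Karbasi. An exponential improvement on the memorization capacity of deep threshold networks. *NeurIPS*, 2021.
- Y. Shmalo. A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778, 2026.
- G. Vardi, G. Yehudai, O. Shamir. On the optimal memorization power of ReLU neural networks. *ICLR*, 2022.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.
- Y. Wu, H. Huang, H. Zhang. A law of robustness beyond isoperimetry. *ICML*, 2023.

## A Counting Tools

In the proofs of Theorems 4 and 10, let $S^2$ equal the claimed upper bound, with $K$ large. In particular, $S/4\ge1/d$. By Lemma 3, it suffices to bound by $e^{-q}$ the probability that a thin class contains $q$ samples of the required margin.

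We use the following bound of Warren (1968) and Pollack & Roy (1993).

**(W)** Any $s$ real polynomials of degree at most $\Delta\ge1$ in $v$ variables realize at most $(50s\Delta)^v$ sign patterns in $\{-,0,+\}^s$.

The next lemma is an unbalanced symmetrization, as in Komlós et al. (1992). A *transversal* of an array selects one position in each row.

**Lemma 13 (Ghost Sample).** Let $Q=\lfloor1/(2n\beta)\rfloor\ge1$ and $n'\le n$. Let $\mathcal A$ be a set of samples of size $n'$, each associated with a set $B'$ of measure at most $\beta$. Suppose every $n'\times Q$ array of points has a family of at most $\Gamma$ sets of positions, each of size at least $q'$, with this property: if a transversal is in $\mathcal A$ and all other entries avoid its set $B'$, then it contains a member of the family. Then $\mathbb P(\mathcal A)\le2\Gamma Q^{-q'}$.

*Proof.* Draw the entries independently from $\mu$, and draw the transversal uniformly. Given a transversal in $\mathcal A$, the other entries avoid $B'$ with probability at least $1-nQ\beta\ge\frac12$. Given the array, each member of the family lies in the transversal with probability at most $Q^{-q'}$. ∎

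## B Proof of the Law with a Training Margin (Theorem 4, Part 1)

The following lemma builds on the equal-sums argument of Chow (1961).

**Lemma 14 (Equal Sums).** Let $\nu$ be a measure of mass at most one on a finite set $Z$, and let $\phi:Z\to\{-A,\dots,A\}^p$. Let $\mathcal B$ be a family of sets of the form $\{\langle a,\phi\rangle\ge0\}$ or $\{\langle a,\phi\rangle>0\}$, each of measure at most $\beta$. The $q$-tuples contained in some member of $\mathcal B$ have $\nu^q$-measure at most $(2qA+1)^p\,q!\,\beta^q$.

*Proof.* Let $\Omega_q(v)$ consist of those tuples with $\sum_i\phi(z_i)=v$. We prove $\nu^q(\Omega_q(v))\le q!\beta^q$ by induction, the case $q=0$ being trivial.

If $\Omega_q(v)$ is nonempty, fix one of its tuples and a set $B\in\mathcal B$ containing it. The vector $a$ defining $B$ satisfies $\langle a,v\rangle\ge0$, strictly if $B$ is defined by a strict inequality. Hence *every* tuple in $\Omega_q(v)$ has an entry $z_i$ in this same set $B$. Deleting that entry leaves a tuple in $\Omega_{q-1}(v-\phi(z_i))$. Summing over $i$ and $z_i\in B$ gives $q\beta\cdot(q-1)!\beta^{q-1}$. Finally, sum over $v$. ∎

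Write $g=v_0+\sum_jv_j\sigma(\ell_j)$ with $\ell_j$ affine. By homogeneity, we may assume that the largest absolute coefficient of each $\ell_j$, including its bias, is $1$.

Put $N=\lceil4np\sqrt d/\tau\rceil$ and $\eta=1/(8dN)$. Define
$$z_i=(\lfloor Nx_i\rfloor+\xi_i)/N,$$
where the $\xi_i$ are independent and uniform on $\{1,\dots,2np\}^d$. Then $\|z_i-x_i\|\le\tau/2$. The $z_i$ are i.i.d. with a law $\nu$ that gives mass at most $\beta$ to every thin set.

Suppose a thin class $B$ of some network contains $q$ samples of margin at least $\tau$. Choose this network before drawing the $\xi_i$. The corresponding $z_i$ lie in $B$.

If $\ell_j$ has a weight of size at least $1/(4d)$, changing that coordinate of $\xi_i$ changes $\ell_j(z_i)$ in steps of at least $2\eta$. Thus $\mathbb P(|\ell_j(z_i)|<\eta)\le1/(2np)$. Otherwise the bias is $\pm1$, and $|\ell_j|\ge\frac12$ on $\mathcal X$. So with probability at least $\frac12$, we have $|\ell_j(z_i)|\ge\eta$ for all $i,j$.

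Round the coefficients of $\ell_j$ to multiples of $\eta/(8d)$, obtaining $\ell_j^0$. Then $|\ell_j-\ell_j^0|<\eta/2$ on $\mathcal X$, and there are at most $(np/\tau)^{Kp}$ roundings. Fix one. Let $Z$ be the set of grid points in $\mathcal X$ at which all $|\ell_j^0|\ge\eta/2$, and put $s_j=\mathbf 1[\ell_j^0>0]$.

On $Z$, every network with this rounding is a linear combination of
$$1,\qquad s_j(z),\qquad s_j(z)\,Nz_l\quad(l\text{ an input of unit }j).$$
These are at most $p$ integer features, bounded by $2N$. Apply Lemma 14 and sum over roundings and sets of $q$ indices. The probability in question is at most
$$2\binom nq q!\,\beta^q\,(np/\tau)^{Kp}\le2(n\beta)^q(np/\tau)^{Kp}.$$
This is at most $e^{-q}$ by the choice of $S$. ∎

## C Proof of the Law without a Margin (Theorem 4, Part 2)

We first reduce the number of real parameters of a matrix. The proof uses a maximal-determinant basis, known as a barycentric spanner (Awerbuch & Kleinberg, 2008).

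**Lemma 15 (Surrogate).** Let $\mathcal V$ be a finite union of subspaces that spans $\mathbb R^{m'}$. Let $M\in\mathbb R^{m'\times d'}$ and $0<\zeta<1$. There are an invertible matrix $Z$ with rows in $\mathcal V$ and a matrix $U$ with entries in $[-1,1]\cap\frac{\zeta}{m'd'}\mathbb Z$ such that $\hat M=Z^{-1}U$ satisfies
$$\|(\hat M-M)^\top v\|\le\zeta\|M^\top v\|\qquad(v\in\mathcal V).$$

*Proof.* Choose $v_1,\dots,v_b\in\mathcal V\cap\ker M^\top$ forming a basis of the span of that set. Modulo this span, the set $\{v\in\mathcal V:\|M^\top v\|\le1\}$ is compact and spanning. Choose $v_{b+1},\dots,v_{m'}$ in it to maximize $|\det(v_1,\dots,v_{m'})|$.

By Cramer's rule, each $v\in\mathcal V$ equals $\sum_l\lambda_lv_l$ with $|\lambda_l|\le\|M^\top v\|$ for $l>b$. Let $Z$ have rows $v_l$, and obtain $U$ by rounding $ZM$ towards zero. The first $b$ rows vanish and are unchanged. Every other row changes by at most $\zeta/m'$, which gives the claim. ∎

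**Setup.** Below, $\mathrm{poly}$ denotes a quantity at most $(nd)^K$. At the cost of a factor $n^q$, assume that the samples in the thin class $B$ are $x_1,\dots,x_q$. We may take $B=\{g\ge0\}$, since a negative class can be shrunk to $\{-g-\delta\ge0\}$ for small $\delta>0$.

Put $d'=d+1$, $m'=m+1$, $D=m'd'$ and $\bar x=(x,1)/\sqrt2$. Treating the output bias as another unit, write
$$g(x)=\bar g(\bar x),\qquad \bar g(z)=\sum_{j\le m'}a_j\sigma(\langle w_j,z\rangle),\qquad a_j\in\{\pm1\}.$$
Let $M$ have rows $w_j$. A *flat* of $M$ is a subspace $E_J=\{w_j:j\in J\}^\perp$, where the rows indexed by $J$ are independent.

If $\|x\|=1$ and $\|z-\bar x\|\le u\le0.1$, then
$$\|(z_1,\dots,z_d)/z_{d'}-x\|\le3u, \tag{1}$$
and the value of $g$ at this point has the sign of $\bar g(z)$. Moreover, a subspace $E$ of codimension $r$ satisfies
$$\mu\{x:\operatorname{dist}(\bar x,E)\le u\}\le(4du)^r/u. \tag{2}$$
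To see (2), note that by (1) the segments $[1-u,1]\,x$ lie within $4u$ of a fixed affine subspace of codimension $r$. They fill a fraction of the unit ball that is at least $u$ times the left side. That neighborhood fills a fraction at most $\binom dr(4u)^r$.

**Step 1: A net for the flats.** Fix $\mathbf J=(J_1,\dots,J_q)$, and consider matrices $M$ for which each $J_i$ indexes independent rows. Let $\Pi_i$ be the orthogonal projection onto $E_i=E_{J_i}$. Put $u_{ij}=\Pi_iw_j/\|\Pi_iw_j\|$, with $0/0=0$, and call $j$ *live* for $i$ if $u_{ij}\ne0$.

For $0<\zeta<1$, there is a set of at most $((nd)^{K_1}/\zeta)^D$ such matrices, with $K_1$ absolute, in which every $M$ has a representative $M^0$ satisfying
$$\|\Pi_i-\Pi_i^0\|\le\zeta,\qquad\|u_{ij}-u_{ij}^0\|\le\zeta\qquad\text{for all }i,j. \tag{3}$$
Indeed, $\Pi_i$ is a polynomial matrix in $M$ divided by a positive Gram determinant. Compare all entries of $\Pi_i$ and $u_{ij}$ with the multiples of $\zeta/d'$ in $[-1,1]$. After clearing denominators and squaring, the outcomes are determined by the signs of $\mathrm{poly}/\zeta$ polynomials of degree $O(d)$ in $D$ variables. Choose one matrix for each sign pattern and apply (W). Note that $M$ and $M^0$ have the same live indices.

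**Step 2: Most samples are near no flat of large codimension.** Choose $\rho=(nd)^{-K}$ so that $8dqm'\le\rho^{-1/2}$ and $(nd)^{K_1+3}\le1/\rho$. Let $r_M(x)$ be the largest codimension of a flat of $M$ within distance $\rho$ of $\bar x$. Put $r_0=4(D+q)$. Outside an event of probability $\rho^q$,
$$\sum_{i\le q}r_M(x_i)<r_0\qquad\text{for every }M. \tag{4}$$

If (4) fails, there is $\mathbf J$ with $\sum|J_i|=r_0$ such that each $\bar x_i$ is within $\rho$ of $E_i$. Apply Step 1 with $\zeta=\rho$, and then (2) with $u=2\rho$. The probability is at most
$$(qm')^{r_0}\rho^{-2D}(8d\rho)^{r_0}\rho^{-q}\le\rho^q.$$

Assume (4) from now on, and set
$$r=\lceil2r_0/q\rceil,\qquad\theta=\frac{\rho}{150d'^2},\qquad\eta=\frac\theta{3d'},\qquad\zeta=\frac\eta{100}.$$
The width assumption gives
$$m'(r+2)\le m'(8D/q+11)\le q/4. \tag{5}$$

**Step 3: Each sample is near a linear piece on which $\bar g\ge0$.** Consider pairs consisting of a flat $E$ and a point $z\in E$ with
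$$\bar g(z)\ge0,\qquad\|z-\bar x_i\|\le2\eta\operatorname{codim}E.$$
The pair $(\mathbb R^{d'},\bar x_i)$ qualifies. Choose a pair of maximal codimension, and call its flat $E_i=E_{J_i}$. Define
$$s_j=a_j\mathbf 1[\langle u_{ij},z\rangle>0],\qquad\psi=\Pi_iM^\top s.$$

Within $E_i$, we have $\bar g=\langle\psi,\cdot\rangle$ along any segment from $z$ up to the first live hyperplane $w_j^\perp$. The half-ball
$$\{z+\xi:\xi\in E_i,\ \|\xi\|\le2\eta,\ \langle\psi,\xi\rangle\ge0\}$$
therefore meets no live hyperplane. A first intersection would give a qualifying pair of larger codimension.

This half-ball contains the ball of radius $\eta$ in $E_i$ around $z_i^*=z+\eta\psi/\|\psi\|$. Consequently $z_i^*$ has the same pattern $s$, and
$$\|z_i^*-\bar x_i\|\le\theta,\qquad|\langle u_{ij},z_i^*\rangle|\ge\eta\ \ (j\text{ live}),\qquad\langle\psi,z_i^*\rangle\ge\eta\|\psi\|. \tag{6}$$
By (4), $\sum|J_i|\le r_0$. Let $M^0$ be the representative from (3).

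**Step 4: Short lists of candidate pieces.** Take a $q\times Q$ array of unit vectors, as in Lemma 13. Call an entry $x$ of row $i$ *eligible* if $\operatorname{dist}(\bar x,E_i^0)\le2\theta$ and $r_{M^0}(x)\le r$. By (3), (6), and (4) applied to $M^0$, at least $q/2$ of the samples are eligible.

Fix an eligible entry. Let $I$ be the set of live $j$ with $|\langle u^0_{ij},\bar x\rangle|\le3\theta$, and put $\alpha=\eta/(16\theta)=1/(48d')$. Choose $I'\subset I$ to maximize $\alpha^{-|I'|}$ times the volume spanned by $(u_{ij}^0)_{j\in I'}$, where the empty volume is $1$. Let $W$ be the span of these vectors. Maximality has two consequences.

- Every $u^0_{ij}$ with $j\in I$ is within $\alpha$ of $W$.
- Each chosen vector is at distance at least $\alpha$ from the span of the others. So the dual basis vectors have norm at most $1/\alpha$.

The flat $E_i^0\cap W^\perp$ is thus within $2\theta+3\theta d'/\alpha\le\rho$ of $\bar x$. Eligibility gives $|J_i|+\dim W\le r$.

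Take an $\eta/8$-net, of size $\mathrm{poly}^r$, in the ball of radius $\theta$ in $W$. For each net point $\xi$, form the disc
$$C=\bar x+\xi+\{v\in W^\perp:\|v\|\le\theta\}.$$
Keep $C$ if $|\langle u_{ij}^0,z\rangle|\ge\eta/4$ for all $z\in C$ and all live $j$. A kept disc has a constant pattern $s(C)_j=a_j\mathbf 1[\langle u_{ij}^0,z\rangle>0]$.

For an eligible sample $x_i$, some disc $C$ passes within $\eta/8$ of $z_i^*$. We claim that it is kept and has the pattern of $z_i^*$. Let $z\in C$.

- For $j\in I$, we have $|\langle u_{ij}^0,z-z_i^*\rangle|\le\eta/8+2\theta\alpha=\eta/4$. Now use (3) and (6).
- For live $j\notin I$, use $\|z-\bar x_i\|\le2\theta$ and $|\langle u_{ij}^0,\bar x_i\rangle|>3\theta$.

In total there are at most $N=Q\,\mathrm{poly}^r$ kept discs. With fixed rules for the choices above, the discs and their patterns depend only on the array, $(a_j)$, $\mathbf J$ and $M^0$.

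**Step 5: A test with few real parameters.** For a kept disc in row $i$, let $V_C$ be spanned by $s(C)$ and the coordinate vectors $e_j$, $j\in J_i$. Its dimension is at most $r+1$. Apply Lemma 15 to the union of the $V_C$ and the coordinate axes.

The rows of $\hat M$ indexed by $J_i$ are still independent. Let $\hat\Pi_i$ project onto their orthogonal complement, and put
$$\psi=\Pi_iM^\top s(C),\qquad\hat\psi=\hat\Pi_i\hat M^\top s(C).$$
Then
$$\|\hat\psi-\psi\|\le3\zeta\|\psi\|. \tag{7}$$
To prove (7), write $\psi=M^\top v$, where $v-s(C)$ is supported on $J_i$. Then
$$\hat\psi-\psi=\hat\Pi_i(\hat M-M)^\top v-(\mathrm{Id}-\hat\Pi_i)\psi.$$
The first term has norm at most $\zeta\|\psi\|$. For $v'$ supported on $J_i$,
$$|\langle\psi,\hat M^\top v'\rangle|=|\langle\psi,(\hat M-M)^\top v'\rangle|\le\tfrac{\zeta}{1-\zeta}\|\psi\|\,\|\hat M^\top v'\|,$$
so the second has norm at most $2\zeta\|\psi\|$.

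*Accept* an entry if one of its kept discs satisfies $\max_{z\in C}\langle\hat\psi,z\rangle\ge0$.

Every eligible sample is accepted. At the point of its disc nearest to $z_i^*$, (6) and (7) give $\langle\hat\psi,z\rangle\ge(\eta-\eta/8-6\zeta)\|\psi\|\ge0$.

Conversely, suppose $x$ is accepted through $z\in C$. Then $\langle\psi,z\rangle\ge-6\zeta\|\psi\|$. Put
$$z'=\Pi_iz+6\zeta\psi/\|\psi\|\in E_i.$$
We have $|\langle u_{ij},z'\rangle-\langle u_{ij}^0,z\rangle|\le8\zeta<\eta/4$, so $z'$ has pattern $s(C)$. Hence $\bar g(z')=\langle\psi,z'\rangle\ge0$. Also $\|z'-\bar x\|\le5\theta$, so (1) gives $x\in B^{15\theta}\subset B^{S/4}$.

Thus, if all entries off the sample transversal avoid $B^{S/4}$, the accepted entries form a subset of that transversal of size at least $q/2$.

**Step 6: Counting accepted sets.** There are $\mathrm{poly}^{D+q}$ choices of $(a_j)$, $\mathbf J$, $M^0$ and $U$. There are at most $(N+m')^{m'}$ choices of the subspaces containing the rows of $Z$. After these choices, $Z$ has at most $m'(r+1)$ real parameters.

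Multiplying by powers of $(\det Z)^2$ and by a Gram determinant turns $\hat\psi$ into a positive multiple of itself that is polynomial in these parameters, of degree $\mathrm{poly}$. The test for $C$ reads
$$\langle\hat\psi,\bar x+\xi\rangle+\theta\|\Pi_{W^\perp}\hat\psi\|\ge0,$$
so the signs of two polynomials decide it. By (W), (5) and $rq=O(D+q)$, the number of accepted sets is at most
$$\mathrm{poly}^{D+q}\,(Q\,\mathrm{poly}^r)^{m'(r+2)}\le\mathrm{poly}^{D+q}\,Q^{q/4}.$$

Apply Lemma 13 with $q'=q/2$. The total probability is at most
$$n^q\big(\rho^q+2\,\mathrm{poly}^{D+q}Q^{-q/4}\big).$$
This is at most $e^{-q}$ once $\log(1/\beta)\ge K(1+D/q)\log(nd)$, which the choice of $S$ ensures. ∎

## D Proofs of Proposition 6 and Example 7

**Proposition 6.** We use the grouping construction of Bubeck, Li & Nagaraj (2021). Split the positive samples into groups $G$ of size at most $t=\lfloor d/k\rfloor$, and put $u_G=\sum_{i\in G}x_i$. Define
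$$g(x)=\sum_G\sigma\big(\langle u_G,x\rangle-\tfrac12\big)-\tfrac18.$$
For a fixed unit vector $x$, each $\langle x_i,x\rangle$ is subgaussian with variance proxy $1/d$. So, except with probability $Kn^2e^{-k/32}$, both of the following hold, the second by Markov's inequality:

- $|\langle u_G,x_i\rangle-\mathbf 1[i\in G]|\le\frac14$ for all $i$ and $G$;
- $\mu\{x:\max_G\langle u_G,x\rangle\le\frac14\}\ge\frac12$.

The first gives $\|u_G\|^2\le5t/4$. Now $g\ge0$ whenever some $\langle u_G,x\rangle\ge\frac58$, and $g<0$ whenever all are at most $\frac12$. Hence the training margins and the stability are at least $1/(8\sqrt{5t/4})\ge\frac19\sqrt{k/d}$. ∎

From now on, write
$$\operatorname{hat}(u)=\sigma(u+1)-2\sigma(u)+\sigma(u-1)=\max(0,1-|u|).$$
A subspace of dimension $t$ projects injectively onto some $t$ coordinates. It therefore contains at most $A^t$ points of a grid with $A$ values per coordinate (cf. Odlyzko, 1988).

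**Example 7.** Rounding moves each point by at most $d^{-1/2}$, so it preserves (A1) up to a constant. Let $Z=d^{-1}\mathbb Z^d\cap[-2,2]^d$. Split the positive samples into groups of size at most $\lfloor d/(10\log(4d+1))\rfloor$. Let $T$ be the set of points of $Z$ lying in the span of some group. Then $|T|\le e^{d/5}$.

For each group, choose a linear form $\ell_G$ that vanishes on its span and has $|\ell_G|\ge2$ on the rest of $Z$. Put
$$g(x)=\sum_G\operatorname{hat}(\ell_G(x))-\tfrac12-A\sum_{l\le d}\operatorname{dist}(x_l,d^{-1}\mathbb Z).$$
On $\mathcal X$, this has one hidden layer and $O(n\log d+d^2)$ parameters. It is positive on $T$. For large $A$, it is negative outside $T^{1/4}$.

A ball of radius $0.6$ has spherical measure at most $0.6^{d-1}$. So for $d\ge100$, a fresh input lies in $T^{1/2}$ with probability at most $e^{d/5}0.6^{d-1}$. This gives $S(f)\ge\frac18$, and a union bound handles the negative samples. ∎

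## E Proof of Stable Interpolation (Theorem 8)

Put $\tau=n^{-4}$, and let $b(x)\in\{\pm1\}^k$ list the signs of the first $k$ coordinates. The first hidden layer consists of the $3k$ units $\sigma(x_j/\tau+e)$ with $e\in\{-1,0,1\}$. The following are affine functions of its output:
$$\phi_j(x)=\max(-1,\min(1,x_j/\tau)),\qquad\pi(x)=\sum_{j\le k}\operatorname{hat}(x_j/\tau)=\|\phi(x)-b(x)\|_1.$$

Each construction gives a set $T\subset\{\pm1\}^k$ and a score $g$. The set depends only on the positive samples, contains their patterns, and has size at most $2^{(1-\gamma/2)k}$. The score satisfies
$$g(x)\ge0\Rightarrow b(x)\in T,\qquad\qquad b(x)\in T,\ \pi(x)=0\Rightarrow g(x)>0. \tag{8}$$

**Why (8) suffices.** On the sphere, $b(x)$ is uniform and $\mu(|x_j|\le u)\le\sqrt d\,u$. So with probability at least $1-K/n$, no negative sample has its pattern in $T$, and the first $k$ coordinates of every sample exceed $2\tau$ in absolute value. Then (8) gives $\hat R_\tau(f)=0$.

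Choose $a=a(\gamma)\in(0,\frac14)$ so that the binary entropy of $2a$ is at most $\gamma/4$. For a fresh $x$, the pattern $b(x)$ has Hamming distance more than $2ak$ from $T$ with probability at least $1-2^{-\gamma k/4}\ge\frac34$. By Markov's inequality, with probability at least $\frac34$, at most $ak$ of its first $k$ coordinates have size below $a/(4\sqrt d)$.

When both events hold, reaching the positive class requires moving at least $ak$ coordinates by $a/(4\sqrt d)$ each. Thus $S(f)\ge\frac18a^{3/2}\sqrt{k/d}$.

**Part 1.** Split the positive patterns into groups of size at most $t_0=\lfloor(1-\gamma)k\rfloor$, with spans $V_G$. Let $T$ be the set of cube vertices in $\bigcup_GV_G$. Then $|T|\le n2^{t_0}\le2^{(1-\gamma/2)k}$.

Choose a linear form $\ell_G$ that vanishes on $V_G$ and has $|\ell_G|\ge2$ on all other vertices. A large multiple of a generic form vanishing on $V_G$ works. Let $A$ bound the absolute coefficients of all these forms, and put
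$$g_G=\sigma\big(\ell_G(\phi)+1-A\pi\big)+\sigma\big(\ell_G(\phi)-1-A\pi\big)-2\sigma\big(\ell_G(\phi)\big),\qquad g=\sum_Gg_G-\tfrac12.$$

If $\pi(x)=0$, then $g_G(x)=\mathbf 1[b(x)\in V_G]$. In general $g_G\le\operatorname{hat}(\ell_G(\phi))$, and $g_G\le0$ when $A\pi\ge1$. So $g_G(x)>0$ implies
$$|\ell_G(b(x))|\le|\ell_G(\phi(x))|+A\pi(x)<2,$$
and hence $b(x)\in V_G$. This proves (8). There are at most $\lceil n_+/t_0\rceil$ groups, each using $O(k)$ parameters, so $p\le Kn$.

**Part 2.** Compute the same function with two more layers. The second layer holds $1+\phi_j$ and $\pi$, which are nonnegative. The third holds $\pi$ and the nonnegative quantities $\ell_G(\phi)+Ak$. The fourth holds the three units of each $g_G$. A group now costs $(k+1)+9+3$ parameters, and everything else costs $O(k)$.

**Part 3.** Let $T$ be the set of positive patterns, and put $u(x)=\sum_j2^{j-2}(1+\phi_j(x))$. It differs by at most $2^k\pi(x)$ from the integer code of $b(x)$ in $\{0,\dots,2^k-1\}$.

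Sort the codes of $T$ and split them into consecutive blocks of $t$, repeating a code if needed. Store each block as an integer with $L_0$ digits in base $2^\lambda$. On integers, $\sigma(v+1)-\sigma(v)=\mathbf 1[v\ge0]$. Hence one layer of width $O(1+n/t)$ maps an integer $u$ to the stored integer $\omega$ of the only block that could contain $u$.

The leading digit of an integer $0\le\omega<2^{\lambda(l+1)}$ is
$$\sum_{e=1}^{2^\lambda-1}\mathbf 1[\omega\ge e2^{\lambda l}].$$
Extract and subtract the digits one at a time. Reassemble each stored code $u'$ and add $\operatorname{hat}(u-u')$ to a running sum. Follow every wide layer by a narrow one that carries $O(1)$ nonnegative quantities, including $u$ and $\pi$. This takes $O(L_0)$ layers and $O(n/t+2^\lambda L_0+k)$ parameters.

The final sum is a Lipschitz function $F(u)$. It is at least $1$ on the codes of $T$ and zero on all other codes. Therefore $g=F(u)-\frac12-2^k\operatorname{Lip}(F)\,\pi$ satisfies (8). ∎

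## F Proofs of Theorem 10 and the Corollaries

**Lemma 16 (Growth Function).** An architecture with $p$ parameters and $L$ hidden layers realizes at most $N^p\exp(Kp\min\{L\log p,p\})$ labelings of any $N$ inputs.

*Proof.* For each realized labeling $y$, choose parameters at which no output is zero. This is possible by raising the output bias slightly.

Add a constant $\xi_{i\nu}$ to the pre-activation of each non-input node $\nu$ on input $x_i$. Write $g_i(w)$ for the perturbed output at parameters $w$. There is $\delta>0$ such that, for all small $\xi$, the sets
$$\Omega_y=\{w\in\mathbb R^p:y_ig_i(w)\ge\delta\text{ for all }i\}$$
are nonempty for all realized $y$. They are closed and pairwise disjoint. Fix $a\in\mathbb R^p$, and let $w_y$ be a point of $\Omega_y$ nearest to $a$. It suffices to count these points.

Freeze the activation pattern at $w_y$. Each pre-activation becomes a polynomial $P_{i\nu}(w,\xi)$ of degree at most $L+1$ in $w$. At the output node, subtract $y_i\delta$. Let $I$ index the polynomials that vanish at $w_y$.

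Near $w_y$, on the common zero set of these polynomials, the frozen network agrees with the true one. This follows by induction over layers: nonzero pre-activations keep their signs, and zero ones stay zero. Hence this zero set is locally contained in $\Omega_y$, and $w_y$ locally minimizes $\|w-a\|^2$ on it.

The Jacobian of $(P_{i\nu})$ in $\xi$ is unitriangular. By the parametric transversality theorem, for almost every $\xi$ the gradients $\nabla_wP_e$, $e\in I$, are independent on their common zero set. Thus $|I|\le p$, and $w_y$ solves a Lagrange system
$$P_e(w)=0\quad(e\in I),\qquad w+\sum_{e\in I}\lambda_e\nabla_wP_e(w)=a.$$
This system defines a submersion in $(w,\lambda,\xi,a)$. So for almost every $(\xi,a)$, all its solutions $(w,\lambda)$ are nondegenerate. There are finitely many patterns, labelings and index sets, so one choice of $(\xi,a)$ works for all of them. By Bézout's theorem, each system has at most $(L+1)^{2p}$ solutions.

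It remains to count the systems. There are at most $(Np+1)^p$ sets $I$. Each involves at most $p$ inputs, and the system depends only on their labels and activation patterns. There are at most $2^p$ choices of labels and at most $2^{p^2}$ patterns.

Alternatively, once earlier layers are frozen, the pattern of the next layer on these inputs is determined by at most $p^2$ polynomials of degree at most $L$. By (W), at most $(50p^2L)^{pL}$ patterns occur. Multiplying these counts and using $L\le p$ proves the lemma. ∎

**Theorem 10.** Apply Lemma 13 with $n'=n$ and $B'=B$. Use the traces of the two classes on the array that have at least $q$ positions. By Lemma 16, a thin class contains $q$ samples with probability at most
$$4n^p\exp\big(Kp\min\{L\log p,p\}\big)\,Q^{p-q}. \tag{9}$$
Since $p\le q/2$, this is at most $e^{-q}$ by the choice of $S$. ∎

**Corollary 11.** Take $\varepsilon=R^*=\frac12$. Apply the constructions with $\gamma=\frac12$ and with the integer $\lceil Kk\rceil\le d$ in place of $k$. For $L=1$, use Proposition 6 and part 1 of Theorem 4. In the lower bound we may assume $p\le n^2$.

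For $L\ge2$, Theorem 10 gives either $p>n/8$ or $p\min\{L\log n,p\}\gtrsim nk$. Since $k\le n$, both cases imply the lower bound.

If $L\le Kk$, part 1 of Theorem 8 gives the upper bound. Otherwise use part 3 with $\lambda=1$ and $t\asymp\min\{L/k,\sqrt{n/k}\}$. For $L\ge\sqrt{nk}$, both bounds have order $\sqrt{nk}$.

Finally, let $2\le L\le(nk)^{1/3}$. If $L\log n\le Kk$, part 1 matches the lower bound. Otherwise use part 3 with $\lambda=\lceil\frac18\log_2n\rceil$ and $t\asymp L\log n/k$. This gives
$$p\lesssim\frac{nk}{L\log n}+Ln^{1/8}+k\lesssim\frac{nk}{L\log n}+\sqrt{nk}.$$
∎

**Corollary 12.** With probability tending to one, each label occurs $(\frac12+o(1))n$ times. For part 1, an interpolant of stability at least $S$ then has a thin class containing $q=\lceil(1-\gamma)n/2\rceil$ samples. Bound (9) holds for this $q$ as well, and $q-p\ge\gamma n/2$. It tends to zero when $dS^2\ge K_\gamma L\log n$.

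For part 2, use part 2 of Theorem 8 with $k=d$. It gives $p\le\big(\frac1{2(1-\gamma)}+o(1)\big)n$, which is eventually less than $(\frac12+\gamma)n$. ∎
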